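# A short facet proof for consecutive ones patchings

Claude

*Autonomous unpublished manuscript*

**Abstract** Pfetsch, Rinaldi, and Ventura showed that two infinite families of inequalities of Oswald and Reinelt define facets of the consecutive ones patching polytope, provided that the given matrix is suitably related to a Tucker matrix. We prove this theorem by one short, self-contained argument for both families. It applies to the inequality associated with any three paths that join three columns in pairs, each path avoiding the third column, and to every 0/1-matrix below an explicit matrix determined by these paths. We also characterize when a facet stays a facet under trivial lifting to new rows, and we recover the lifting theorem for the two families.

**Keywords** Consecutive ones property · Tucker matrices · Facets · Lifting

**Mathematics Subject Classification** Primary 90C57; Secondary 52B12

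## 1 Introduction

A 0/1-matrix is *strictly C1P* if the ones of every row form an interval. It has the *consecutive ones property*, or is *C1P*, if some order of its columns makes it strictly C1P. A *patching* of a 0/1-matrix $M$ is a C1P matrix $X\ge M$. The convex hull of all patchings is the *patching polytope* $P^+(M)$.

Tucker [7] described the C1P matrices by forbidden submatrices. From this description, Oswald and Reinelt [3–5] obtained an integer programming formulation for the case $M=0$ whose inequalities define facets. It contains two infinite families, with coefficient matrices $F^1_k$ and $F^2_k$. De Giovanni, Brentegani, and Festa [1] derived more general facets from asteroidal triples, again for $M=0$.

For other matrices $M$, these inequalities stay valid but need not define facets. The central polyhedral result of Pfetsch, Rinaldi, and Ventura [6, Theorem 3] gives conditions on $M$ under which the two families do. That theorem is our subject.

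### 1.1 Comparison with the earlier proof

The only earlier proof known to us is the one in [6], which adapts arguments from [5]. For $F^1_k$, it constructs five kinds of tight patchings, with case distinctions on the row and on $M$. It then treats the zero, negative, and positive coefficients, and finally compares the last two classes. Validity and the argument for $F^2_k$ are taken from Oswald and Reinelt.

Our proof uses the fact that all negative coefficients lie in three columns. Place two of these columns first and last, and fill the gaps in every row. The two outer columns do not change, so only one column has to be inspected. Two kinds of column order then supply all the tight patchings needed. The argument treats both families at once, includes validity, and relies on no earlier result about C1P matrices.

Several ingredients are known. The validity argument is the easy direction of the asteroidal triple theorems [2,7]; see [4] for the related link with betweenness. Inserting a column between the two ones of a row, comparing solutions that differ in one entry, and lengthening intervals all occur in [6]. The inequalities of Sect. 3.1 may well be among those of [1], of which we have seen only the abstract. We therefore claim no novelty for the inequalities themselves or for the case $M=0$.

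### 1.2 Outline of the paper

Section 2 fixes the notation and states the theorem of [6]. We prove it in Sect. 3.1 and treat lifting in Sect. 3.2. Section 4 concludes.

## 2 Basic definitions and results

Let $[n]=\{1,\dots,n\}$ and $\langle A,X\rangle=\sum_{i,j}A(i,j)X(i,j)$. We write $N_0(M)$ for the set of positions at which $M$ is zero, $n_0(M)$ for its size, and $\mathbb 1$ for the all ones matrix. A *root* of an inequality is a patching that satisfies it with equality. We identify a 0/1-row with the set of columns in which it has a one.

Let $k\ge1$. We need three Tucker matrices with $k+2$ rows. In each of them, row $i$ is $\{i,i+1\}$ for $i\in[k]$. The other rows are as follows.

| Matrix | Columns | Row $k+1$ | Row $k+2$ |
|---|---|---|---|
| $T^1_k$ | $k+2$ | $\{k+1,k+2\}$ | $\{1,k+2\}$ |
| $T^2_{k-1}$ $(k\ge2)$ | $k+2$ | $[k+2]\setminus\{1\}$ | $[k+2]\setminus\{k+1\}$ |
| $T^3_k$ | $k+3$ | $\{k+1,k+2\}$ | $\{2,\dots,k+1,k+3\}$ |

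The Oswald–Reinelt matrices $F^1_k$ and $F^2_k$ have sizes $(k+2)\times(k+2)$ and $(k+2)\times(k+3)$. Their nonzero entries lie in the following columns (see also Remark 1).

| Row | $+1$ in $F^1_k$ | $-1$ in $F^1_k$ | $+1$ in $F^2_k$ | $-1$ in $F^2_k$ |
|---|---|---|---|---|
| $i\in[k]$ | $i,\ i+1$ | $k+2$ | $i,\ i+1$ | $k+2,\ k+3$ |
| $k+1$ | $k+1,\ k+2$ | $1$ | $k+1,\ k+2$ | $1,\ k+3$ |
| $k+2$ | $1,\ k+2$ | $k+1$ | $k+1,\ k+3$ | $1,\ k+2$ |

**Theorem 1** (Pfetsch, Rinaldi, and Ventura [6, Theorem 3]) *Let $M$ be a 0/1-matrix.*

(1) *If $k\ge2$, and $M\le T^1_k$ or $M=T^2_{k-1}$, then $\langle F^1_k,X\rangle\le2k+3$ defines a facet of $P^+(M)$.*

(2) *If $k\ge1$, $M\le T^3_k$, and the last row of $M$ is zero, then $\langle F^2_k,X\rangle\le2k+3$ defines a facet of $P^+(M)$.*

## 3 Facets of the patching polytope

### 3.1 Inequalities from three paths

Fix three columns in $[n]$, called *terminals*. The letters $x,y,z$ always denote the three terminals in some order. For each terminal $z$, choose a simple path $P_z$ in the complete graph on $[n]$ that joins the other two terminals and avoids $z$. The paths may overlap.

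Suppose that their union has $m$ edges, and use these edges as row indices. Define
$$
F(e,v)=\begin{cases}+1&\text{if } v\in e,\\ -1&\text{if $v$ is a terminal and } e\in P_v,\\ 0&\text{otherwise.}\end{cases}
$$
Let $T$ be the 0/1-matrix whose row $e$ is the set $e$, except that an edge $e=\{x,y\}$ between two terminals gets the row $[n]\setminus\{z\}$. Such an edge lies on $P_z$ only. Thus $T$ is $1$ wherever $F$ is positive and $0$ wherever $F$ is negative.

**Theorem 2** *For every 0/1-matrix $M\le T$, the inequality $\langle F,X\rangle\le 2m-1$ defines a facet of $P^+(M)$.*

*Proof* A *defect* of a 0/1-matrix $X$ is a position where $F=+1$ and $X=0$, or where $F=-1$ and $X=1$. There are $2m-\langle F,X\rangle$ defects. So the inequality says that every patching has a defect, and its roots are the patchings with exactly one. Given a column order, say that an edge *crosses* $z$ if its ends lie on opposite sides of $z$.

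*Validity.* Order the columns so that a given patching $X$ is strictly C1P. Some terminal $z$ lies between the other two, so some edge $e$ of $P_z$ crosses $z$. Row $e$ of $X$ either misses an end of $e$ or contains $z$. In both cases there is a defect.

*Roots.* For a column order $\pi$, let $T^\pi$ arise from $T$ by replacing each row with the smallest interval containing it. This is a patching of $M$, and its first and last columns are those of $T$. Consequently:

> $(\ast)$ If $x$ is first and $y$ is last in $\pi$, the defects of $T^\pi$ are the positions $(e,z)$ such that $e\in P_z$ crosses $z$.

We apply this to the three types of position in $N_0(M)$.

(a) *Let $F(e,z)=-1$.* List the vertices of $P_z$ from $x$ to $y$, and let $u,w$ be the ends of $e$ in this order. Between $u$ and $w$, insert $z$ and then all remaining columns:
$$\pi:\quad x,\dots,u,\ z,\dots,w,\dots,y .$$
Here $u=x$ and $w=y$ are allowed. By $(\ast)$, $T^\pi$ is a root with defect $(e,z)$.

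(b) *Let $F(e,u)=+1$ and $M(e,u)=0$.* Choose $z$ with $e\in P_z$, and apply (a), listing $P_z$ so that $u$ is the earlier end of $e$. Row $e$ of the resulting root is an interval starting with $u,z$. Delete these two ones. Since $M(e,u)=M(e,z)=0$, we get a root with defect $(e,u)$.

(c) *Let $F(e,v)=M(e,v)=0$.* If $v$ is a terminal, put $y=v$. Otherwise choose $y$ with $e\in P_y$. In both cases $y\notin e$ and $M(e,y)=0$. Take an order
$$\pi:\quad x,\ z,\dots,v,\ y ,$$
where $v$ is listed only once if $v=y$. Only the edge of $P_z$ at $x$ crosses $z$, so $T^\pi$ is a root by $(\ast)$. Both ends of $e$ precede $v$, and row $e$ has no one after $v$.

Move the right end of this row either to $v$ or to the column just before $v$. Both results are patchings of $M$. Any changed entry lies after both ends of $e$, hence after $x$ and $z$, and not after $v$. So $F$ is zero there. We have found two roots that differ only at $(e,v)$.

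*Dimension.* The polytope $P^+(M)$ lies in the affine space of matrices that equal $1$ outside $N_0(M)$. On this space we use the coordinates $\xi_p$, $p\in N_0(M)$, where $\xi_p=1-X(p)$ if $F(p)=+1$ and $\xi_p=X(p)$ otherwise. With $S=\{p\in N_0(M):F(p)\ne0\}$, our inequality reads $\sum_{p\in S}\xi_p\ge1$.

Suppose that all roots satisfy $\sum_p b_p\xi_p=\beta$. By (c), $b_p=0$ for $p\notin S$. Then (a) and (b) give $b_p=\beta$ for $p\in S$. Hence the roots affinely span the hyperplane $\sum_{p\in S}\xi_p=1$. The patching $\mathbb 1$ has at least three defects and lies outside this hyperplane, so the face is a facet. □

*Proof of Theorem 1* The matrix $F^1_k$ is the matrix $F$ of the paths
$$P_{k+2}=(1,\dots,k+1),\qquad P_1=(k+1,k+2),\qquad P_{k+1}=(1,k+2).$$
For $k\ge2$ they give $T=T^2_{k-1}\ge T^1_k$. The matrix $F^2_k$ is the matrix $F$ of the paths
$$P_{k+3}=(1,\dots,k+1,k+2),\quad P_{k+2}=(1,\dots,k+1,k+3),\quad P_1=(k+2,k+1,k+3).$$
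Here $T$ agrees with $T^3_k$ in the first $k+1$ rows. In both cases $m=k+2$ and $M\le T$, so Theorem 2 applies. □

**Remark 1** In [6] the matrices $F^1_k$ and $F^2_k$ are defined by a figure, which was not available to us. The entries of $F^1_k$ are determined by the text of the proof there, and $F^2_k$ is written as we recall it from Oswald and Reinelt. Nothing depends on the choice of $\{k+1,k+3\}$ as its last edge. Our proofs work equally for any edge $\{c,k+3\}$ with $2\le c\le k+1$, using the three paths between the leaves of the resulting tree.

**Remark 2** We have obtained Part (1) for every 0/1-matrix $M\le T^2_{k-1}$. This conflicts with the first example in [6, Remark 3], according to which the facet is lost when entry $(4,4)$ of $T^2_2$ is set to zero. With the row numbering used here and in the proof in [6], the facet is not lost. Only one additional root, with $X(4,4)=0$, is needed. Step (b) gives the matrix with rows
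$$\{1,2\},\quad\{2,3\},\quad\{1,2,3,4\},\quad\{2,3,5\},\quad\{1,2,3,5\}.$$
It is strictly C1P in the order $4,1,2,3,5$ and satisfies $\langle F^1_3,X\rangle=9$.

### 3.2 Lifting

To *lift* an inequality *trivially* is to give coefficient zero to all entries of new rows or columns. Theorem 2 already covers new zero columns, since the paths need not visit every column. For new rows there is an exact criterion. Call a column order *tight* for an inequality if it makes some root strictly C1P.

**Theorem 3** *Let $\langle A,X\rangle\le\alpha$ define a nonempty facet of $P^+(M)$, and let $M'$ arise from $M$ by appending the rows of a 0/1-matrix $R$. The trivially lifted inequality defines a facet of $P^+(M')$ if and only if, for every $(i,v)\in N_0(R)$, there is a tight order in which $v$ does not lie between two ones of row $i$ of $R$.*

*Proof* Every 0/1-matrix with at most one zero is C1P. Hence $\dim P^+(M)=n_0(M)$, and likewise for $M'$. Deleting the new rows from a patching of $M'$ gives a patching of $M$, so the lifted inequality is valid. Its face projects onto the given facet, because every root extends by all ones rows.

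Suppose that the condition holds. For $(i,v)\in N_0(R)$, take the corresponding order and root. The smallest interval containing $v$ and row $i$ of $R$ has $v$ as an end. Use this interval as row $i$, once with $v$ and once without, and fill the other new rows with ones. This gives two roots that differ only at $(i,v)$. The lifted face therefore has dimension $n_0(M)-1+n_0(R)=n_0(M')-1$.

If the condition fails at $(i,v)$, every root of the lifted inequality has a one there. The face then has dimension at most $(n_0(M)-1)+(n_0(R)-1)$ and is not a facet. □

In particular, the condition holds if $R$ is strictly C1P in a single tight order. This contains [6, Theorem 4], where $R$ must be strictly C1P in every order. It also gives the lifted form of Theorem 1.

**Corollary 1** ([6, Theorem 5]) *Let $M$ satisfy the hypothesis of Part (1) or Part (2) of Theorem 1, and let*
$$M'=\begin{pmatrix}M&0\\ M_1&M_2\end{pmatrix},$$
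*where $(M_1\,|\,M_2)$ is strictly C1P. Then the trivial lifting of the corresponding inequality defines a facet of $P^+(M')$.*

*Proof* Theorem 2, applied to the same paths on the larger set of columns, gives a facet of $P^+((M\,|\,0))$. In the natural order $\pi$ of the columns of $M$, the terminals are first, second to last, and last. Let $z$ be the middle one. Only the last edge of $P_z$ crosses $z$, so $T^\pi$ is a root for $M$ by $(\ast)$. Padding it with zero columns shows that the natural order is tight for $(M\,|\,0)$. Now apply Theorem 3 with $R=(M_1\,|\,M_2)$. □

## 4 Conclusions

Both infinite Oswald–Reinelt families express that one of three columns lies between the other two. Putting those two columns at the ends of the order produces enough roots to prove the facet property for every $M\le T$. This contains the facet theorem of [6].

That paper also asks for necessary and sufficient conditions for trivial lifting. Theorem 3 gives such a condition for new rows, in terms of tight orders. We have not treated the addition of arbitrary columns.
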